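\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\dist}{\operatorname{dist}}

\title{Short proofs, and one correction, for the limitations of\\ prescribed-time algorithms with an absolute deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm has an absolute deadline if, from every initial time and state, its noise-free error exists up to one fixed time and vanishes there. Aldana-L\'opez, Seeber, Haimovich and G\'omez-Guti\'errez showed that such differentiators and integrator-chain controllers, in dimension at least two, diverge under suitable arbitrarily small measurement noise, and they derived several related limitations. This note proves their two theorems from a change of variables and the mean value inequality. Six of the seven items are obtained as stated. The seventh, on the terminal error of controllers, is proved when the disturbed control input is integrable along two curves, one for each sign of the error. Its original statement has a condition for one sign only, although its original proof needs both. A controller whose gain is also singular before the deadline shows that the one-sign statement is false in general. We recover it for linear controllers and, under integrable disturbances, for odd ones.
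\end{abstract}

\section{Introduction}

Fixed-time algorithms converge within a time that does not depend on the initial state \citep{Polyakov2012}. One way to assign that time is to let a time-varying gain grow without bound, as in the controllers of \citet{Song2017} and the observers of \citet{Holloway2019}. Several works study the price of doing so. \citet{Shakouri2022} proved that a linear system converging in this way has an unbounded matrix, assuming that its entries have finite or infinite limits. \citet{AbdelAal2026} showed that any linear-growth envelope of such a closed loop is nonintegrable. \citet{Haimovich2022} examined the robustness lost under sampling, and \citet{Chitour2019} pointed out the sensitivity of time-varying homogeneous feedback to measurement noise.

The general result on noise is due to \citet{Aldana2023}. For controllers and differentiators of dimension at least two with an \emph{absolute deadline}, their Theorems~1 and~2 assert divergence under arbitrarily small noise, large terminal errors (under an extra condition for controllers), and unbounded feedback near the origin. For controllers they also assert the failure of uniform Lyapunov stability. We know of no proof other than theirs.

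In this note, we give shorter proofs of both theorems. For controllers, a square wave in the first measurement keeps the first state from converging, so its derivative is unbounded. For differentiators, each small ramp added to the noise shifts the limit of the second state by one. The other items follow from a single ramp or from the mean value inequality.

One item needs a correction. The terminal-error statement for controllers imposes a condition for one sign of the error, whereas its original proof may arrive at either sign and omits the disturbance. We prove it with the condition imposed for both signs and with the disturbance included. Section~\ref{sec:example} shows that the printed version is false, using a gain that is singular at a sequence of instants before the deadline. The proofs of the two theorems do not depend on that example.

\medskip
\noindent\textbf{Notation:} Vectors are set in boldface, $x_i$ is the $i$-th entry of $\x$, and $\e_1,\dots,\e_n$ is the standard basis of $\RR^n$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\dist$ is Euclidean distance. Limits at $T$ are taken from below.

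\section{Preliminaries and definitions}

Fix $n\ge2$, $T>0$ and a measurable disturbance $d:[0,T)\to\RR$, which need not be bounded. An integrator chain under a controller $v:[0,T)\times\RR^n\to\RR$ with measurement noise $\bm\eta$ obeys
\begin{equation}\label{eq:control}
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=v(t,\x+\bm\eta)+d(t).
\end{equation}
The error of a differentiator with injection terms $\phi_i:[0,T)\times\RR\to\RR$ and scalar noise $\eta_1$ obeys
\begin{equation}\label{eq:diff}
\dot x_i=x_{i+1}+\phi_i(t,x_1+\eta_1)\quad(i<n),\qquad \dot x_n=d(t)+\phi_n(t,x_1+\eta_1).
\end{equation}
Solutions are locally absolutely continuous and are understood in the sense of \citet{Filippov1988}; see also Remark~\ref{rem:solution}. We assume throughout that the noise-free system has a unique solution on $[s,T)$ from every state and every initial time $s\in[0,T)$. \citet{Aldana2023} state this for the interval $[0,T)$, and their proofs restart solutions at later times in the same way. The two definitions below are theirs.

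\begin{defn}[Uniform Lyapunov stability]
The origin is \emph{uniformly Lyapunov stable} if each $\epsilon>0$ admits a $\delta>0$ such that, along noise-free solutions, $\|\x(s)\|\le\delta$ implies $\|\x(t)\|\le\epsilon$ whenever $0\le s\le t<T$.
\end{defn}

\begin{defn}[Absolute deadline]
The system has an \emph{absolute deadline} at $T$ if every noise-free solution on an interval $[s,T)$, $0\le s<T$, tends to $\bm0$ at $T$.
\end{defn}

\section{Robustness and performance limitations}

The items are numbered as in \citet{Aldana2023}. All proofs are in the Appendix.

\subsection{Controllers for integrator chains}

\begin{thm}\label{thm:controller}
Assume that \eqref{eq:control}, with $n\ge2$, has an absolute deadline at $T$.
\begin{enumerate}[label={\normalfont\textbf{\roman*)}}]
\item Given $\bar\eta>0$ and $\x_0\in\RR^n$, there is a piecewise constant noise with countably many jumps and $\|\bm\eta(t)\|\le\bar\eta$ under which the solution from $\x(0)=\x_0$ has $\limsup_{t\to T}\|\x(t)\|=\infty$.
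\item Let $\epsilon>0$. Suppose that there are continuous curves $\bm\gamma_\pm:[0,T]\to\RR^n$ with $\bm\gamma_\pm(T)=\pm2\epsilon\e_n$ such that both functions
\begin{equation}\label{eq:w}
w_\pm(t)=v(t,\bm\gamma_\pm(t))+d(t)
\end{equation}
are integrable near $T$. Given $\bar\eta>0$ and $\x_0\in\RR^n$, there are a piecewise continuous noise with at most two discontinuities and $\|\bm\eta(t)\|\le\bar\eta$, and a corresponding solution from $\x(0)=\x_0$, such that $\lim_{t\to T}\x(t)$ exists and has norm at least $\epsilon$.
\item For each $\delta>0$, the function $v$ is unbounded on $[0,T)\times\{\|\x\|_\infty\le\delta\}$.
\item The origin is not uniformly Lyapunov stable.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:printed}
The printed hypothesis of item ii) is
\begin{equation}\label{eq:printed}
\limsup_{t\to T}\big|v\big(t,[\bm\xi(t)^T,-2\epsilon]^T\big)\big|<\infty
\quad\text{for some continuous }\bm\xi:[0,T]\to\RR^{n-1}\text{ with }\bm\xi(T)=\bm0 .
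\end{equation}
The original proof reaches the required state ``possibly with reversed sign'', so it also needs \eqref{eq:printed} with $+2\epsilon$. It further takes $\dot x_n=v$, that is, $d=0$. Item ii) covers that case and every integrable $d$. For unrestricted $d$, condition \eqref{eq:printed} alone says nothing about the closed loop, since any function of time can be moved from $v$ into $d$.

If $v$ is odd in $\x$ and $d$ is integrable near $T$, then \eqref{eq:printed} suffices: take $\bm\gamma_+=-\bm\gamma_-$. If $v$ is linear in $\x$, then \eqref{eq:printed} suffices for every $d$, because subtracting one noise-free solution reduces the problem to $d=0$.
\end{rem}

\begin{rem}\label{rem:solution}
On its last time interval, the solution in item ii) satisfies \eqref{eq:control} pointwise almost everywhere, as in the original proof. It is a Filippov solution there if $v(t,\cdot)$ is continuous at $\bm\gamma_\pm(t)$. Whenever the noisy system is uniquely solvable, as the original wording presupposes, it is the only solution.
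\end{rem}

\subsection{Differentiators}

\begin{thm}\label{thm:diff}
Assume that \eqref{eq:diff}, with $n\ge2$, has an absolute deadline at $T$.
\begin{enumerate}[label={\normalfont\textbf{\roman*)}}]
\item Given $\bar\eta>0$ and $\x_0\in\RR^n$, there is a locally Lipschitz noise $\eta_1:[0,T)\to[-\bar\eta,\bar\eta]$ under which the solution from $\x(0)=\x_0$ has $\limsup_{t\to T}\|\x(t)\|=\infty$.
\item Given $\bar\eta>0$ and $\epsilon>0$, there is a Lipschitz noise $\eta_1:[0,T)\to[-\bar\eta,\bar\eta]$ under which every solution has a limit at $T$ of norm at least $\epsilon$.
\item For each $\delta>0$, at least one $\phi_i$ is unbounded on $[0,T)\times[-\delta,\delta]$.
\end{enumerate}
\end{thm}

\section{Discussion}

We take four ingredients from \citet{Aldana2023}: absorbing a constant or affine noise into the state, choosing switching times one at a time, using the mean value theorem near the deadline, and holding the measured state on a curve. The simplifications are as follows.

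The original divergence proof for controllers forces a peak of prescribed height in each switching interval. This takes a peaking lemma, a noise sign that depends on the state, and three interlocking sequences. Here no peak is located or estimated, since it is enough that $x_1$ fails to converge. For differentiators, a sum of unit ramps replaces a sawtooth whose slopes must be estimated recursively.

For the terminal error of controllers, the original proof steers the state into a small box and stops at the \emph{first} time when $|x_n|=2\epsilon$. We stop at the \emph{last} such time. The deadline then makes all other coordinates small, and no steering estimates are needed.

For unboundedness, we compare two solutions. This cancels the disturbance, avoids distinguishing cases by coordinate, and treats both systems at once.

\section{Illustrative Example}\label{sec:example}

The following controller shows why Theorem~\ref{thm:controller}-ii) cannot be stated under \eqref{eq:printed} alone. Let $n=2$, $T=1$, $d=0$ and $\q=[0,-2]^T$. For $k\ge1$, divide the \emph{cycle} $[1-2^{1-k},1-2^{-k})$ into three \emph{stages} of length $h=2^{-k}/3$. On stage $j$, written $[b-h,b)$, set
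\begin{equation}\label{eq:example}
v(t,\x)=\sigma_j\,\frac{\dist(\x,F_j)}{b-t},\qquad \sigma_1=1,\quad\sigma_2=\sigma_3=-1,
\end{equation}
where, with $p=x_1+(b+h/2-t)x_2$,
\begin{align*}
F_1&=\{\q\}\cup\{x_1\ge-10,\ x_2\le-3\}\cup\{x_2\ge0,\ p\in\{0\}\cup[20,\infty)\},\\
F_2&=\{-2\le x_2\le0\}\cup\{x_2\le-1/h\},\\
F_3&=\{x_1\le10\}\cup\{x_2\le-3\}.
\end{align*}
Each stage pushes $x_2$ up or down until the state lies in $F_j$. The sets are arranged so that $x_2$ can enter a band around $-2$ only while $|x_1|$ is large. Since $v(t,\q)=0$, condition \eqref{eq:printed} holds with $\epsilon=1$ and $\bm\xi=\bm0$.

\begin{prop}\label{prop:example}
Without noise, system \eqref{eq:control} under \eqref{eq:example} has a unique solution from every initial time and state, and it has an absolute deadline at $T=1$. However, for every measurable noise with $\|\bm\eta(t)\|\le0.1$, any solution from $\x(0)=\bm0$ that has a limit at $T$ satisfies $\|\lim_{t\to T}\x(t)\|<1$.
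\end{prop}

This controller is Lipschitz in $\x$ at each time and meets the assumptions of \citet{Aldana2023}. Its gain, however, is unbounded at the end of every stage.

\section{Conclusion}

The limitations imposed by an absolute deadline in dimension at least two follow from a change of variables and the mean value inequality. Six of the seven original items hold as printed, and the terminal-error item for controllers holds under the two-sign condition of Theorem~\ref{thm:controller}-ii). The one-sign version is false in general. We do not decide whether it holds for controllers that are locally bounded on $[0,T)\times\RR^n$ but not odd; the original proof does not cover them either.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:controller}}

We use two observations. First, if $\bm\eta=c\e_1$ is constant on $[s,T)$, then $\x$ solves \eqref{eq:control} there exactly when $\x+c\e_1$ is a noise-free solution. Hence, from any state at time $s$, the solution exists and
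\begin{equation}\label{eq:shift}
x_1(t)\to-c\quad\text{as }t\to T.
\end{equation}
Second, a noise-free solution tends to zero, so $x_i(t)=-\int_t^Tx_{i+1}$ for $i<n$. Iterating gives
\begin{equation}\label{eq:mvi}
|x_i(s)|\le(T-s)^{n-i}\sup_{[s,T)}|x_n|\qquad(i<n).
\end{equation}

\noindent\textbf{Item i):} Put $t_0=0$ and apply $\bm\eta=(-1)^k\bar\eta\,\e_1$ from time $t_k$ on. By \eqref{eq:shift}, there is a time $t_{k+1}\in\big((t_k+T)/2,T\big)$ with $(-1)^kx_1(t_{k+1})<-\bar\eta/2$. Switch the sign of the noise there and repeat. Then $t_k\to T$, and $x_1$ has no limit at $T$. Its derivative $x_2$ is therefore unbounded near $T$.

\medskip
\noindent\textbf{Item ii):} Apply the noise $\bar\eta\e_1$ on $[0,s)$ and no noise afterwards. Below, $o(1)$ refers to $s\to T$. By \eqref{eq:shift}, $|x_1(s)|=\bar\eta+o(1)$, so \eqref{eq:mvi} gives $\sup_{[s,T)}|x_n|>2\epsilon$ for $s$ close to $T$. Since $x_n\to0$, there is a last time $r\in(s,T)$ with $|x_n(r)|=2\epsilon$. Applied at $r$, inequality \eqref{eq:mvi} gives $|x_i(r)|\le2\epsilon(T-r)^{n-i}=o(1)$ for $i<n$. Thus
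\[
\x(r)=\bm\gamma(T)+o(1),
\]
where $(\bm\gamma,w)$ is the pair $(\bm\gamma_\pm,w_\pm)$ whose sign is that of $x_n(r)$.

On $[r,T)$, replace the trajectory by the solution of $\dot x_i=x_{i+1}$ $(i<n)$, $\dot x_n=w(t)$ that starts at $\x(r)$, and set $\bm\eta=\bm\gamma-\x$. Then $\x+\bm\eta=\bm\gamma$, so \eqref{eq:control} holds by \eqref{eq:w}. The noise is continuous except possibly at $s$ and $r$. Since $\int_r^T|w|=o(1)$, integrating along the chain shows that $\x$ has a limit at $T$ and that $\x(t)=\bm\gamma(T)+o(1)$ uniformly on $[r,T)$. By continuity, also $\bm\gamma(t)=\bm\gamma(T)+o(1)$ uniformly there. As $\|\bm\gamma(T)\|=2\epsilon$, taking $s$ close to $T$ yields both $\|\bm\eta(t)\|\le\bar\eta$ and $\|\lim_{t\to T}\x(t)\|\ge\epsilon$.

\medskip
\noindent\textbf{Item iii):} Write the noise-free system as $\dot\x=\mathbf g(t,\x)+d(t)\e_n$. If the claim fails, then $\|\mathbf g\|_\infty\le M$ on $[0,T)\times\{\|\x\|_\infty\le\delta\}$ for some $M$. Fix a solution $\y$, and take $s$ so close to $T$ that $\|\y\|_\infty<\delta/2$ on $[s,T)$ and $2M(T-s)<\delta/2$. Let $\x$ be the solution with $\x(s)=\y(s)+(\delta/2)\e_1$. Since $\x-\y\to\bm0$, there is a last time $r\ge s$ with $\|\x(r)-\y(r)\|_\infty=\delta/2$. On $[r,T)$ both solutions lie in the open cube $\|\cdot\|_\infty<\delta$, so $\|\dot\x-\dot\y\|_\infty\le2M$ almost everywhere. Hence $\delta/2\le2M(T-r)<\delta/2$, a contradiction.

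\medskip
\noindent\textbf{Item iv):} For any $\delta>0$, by \eqref{eq:mvi}, the noise-free solution with $\x(s)=\delta\e_1$ has $\sup_{[s,T)}|x_n|\ge\delta/(T-s)^{n-1}$. This exceeds $1$ for $s$ close to $T$. \qed

\subsection{Proof of Theorem \ref{thm:diff}}

If $\eta_1$ is affine with slope $m$ on $[s,T)$, then $\x$ solves \eqref{eq:diff} there exactly when $\z=\x+\eta_1\e_1+m\e_2$ is a noise-free solution. Hence, from any state at time $s$, the solution exists and has a limit at $T$, with
\begin{equation}\label{eq:slope}
x_2(t)\to-m\quad\text{as }t\to T.
\end{equation}

\noindent\textbf{Item i):} Let $\eta_1(t)=\sum_{k\ge1}\max(0,t-t_k)$, where $0<t_1<t_2<\dots<T$ and $T-t_k\le2^{-k}\bar\eta$. This noise is locally Lipschitz and takes values in $[0,\bar\eta]$. Choose the times successively. Under the first $k$ ramps alone, $x_2\to-k$ by \eqref{eq:slope}, so $t_{k+1}$ can be chosen with $x_2(t_{k+1})<1-k$. Later ramps do not affect the solution up to $t_{k+1}$. Thus $x_2(t_k)\to-\infty$.

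\medskip
\noindent\textbf{Item ii):} Take $\eta_1(t)=\max\big(0,\bar\eta-\epsilon(T-t)\big)$. Its slope near $T$ is $\epsilon$, so by \eqref{eq:slope} every solution has a limit whose second entry is $-\epsilon$.

\medskip
\noindent\textbf{Item iii):} Suppose that all $\phi_i$ are bounded on $[0,T)\times[-\delta,\delta]$. Then the noise-free system has the form $\dot\x=\mathbf g(t,\x)+d(t)\e_n$ with $\mathbf g$ bounded on $[0,T)\times\{\|\x\|_\infty\le\delta\}$. The proof of Theorem~\ref{thm:controller}-iii) used only this form and the deadline, so it gives the same contradiction. \qed

\subsection{Proof of Proposition \ref{prop:example}}

\noindent\textbf{Existence.} Within a stage, $v$ is continuous, and it is Lipschitz in $\x$ with constant $1/(b-t)$. So the noise-free solution exists uniquely before $b$, and $x_2$ is monotone. It is also bounded. In stages 2 and 3, $v$ vanishes for $x_2\le-1/h$, because $1/h\ge6$. In stage 1, $x_1$ is bounded below, so $v$ vanishes once $x_2$ is large enough to force $p\ge20$. The solution therefore extends absolutely continuously to $b$, and so through all later stages.

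Along any solution with $\|\bm\eta\|\le\bar\eta$, the derivative $\dot x_2$ is integrable on each stage, while $1/(b-t)$ is not. Consequently,
\begin{equation}\label{eq:end}
\dist(\x(b),F_j)\le\bar\eta\quad\text{at the end of stage }j.
\end{equation}

\noindent\textbf{A barrier.} Let $\|\bm\eta\|\le0.1$ and $\|\x(t)-\q\|\le1/2$. We claim that $-5<x_2<-1/2$ at all earlier times. Otherwise, let $r<t$ be the last time with $x_2(r)\in\{-5,-1/2\}$. Then $|x_1|\le6$ on $[r,t]$. On this interval, $x_2\in[-3/2,-1/2]$ implies $\x+\bm\eta\in F_2\cap F_3$, so $\dot x_2\ge0$. Likewise, $x_2\in[-5,-4]$ implies $\x+\bm\eta\in F_1$, so $\dot x_2\le0$. Thus $x_2$ cannot move from $x_2(r)$ to $x_2(t)\in[-5/2,-3/2]$, which proves the claim.

It follows that a solution from $\bm0$ never comes within $1/2$ of $\q$. Also, any solution visits $\q$ at most once, because $x_1$ decreases strictly before a visit.

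\medskip
\noindent\textbf{The deadline.} The origin is an equilibrium. Suppose that a noise-free solution never reaches it, and consider the full cycles after its visit to $\q$, if there is one. By \eqref{eq:end}, stage 1 ends in one of three cases:
\[
\text{(a) }x_2\ge0,\ p=0;\qquad\text{(b) }x_2\ge0,\ p\ge20;\qquad\text{(c) }x_1\ge-10,\ x_2\le-3.
\]
In cases (a) and (b), stage 2 reads $\dot x_2=-x_2/(b-t)$ and ends at $[p,0]^T$, with $p$ evaluated at the end of stage 1. This excludes (a). In case (b), stage 3 keeps $x_2\ge-3$ and hence $x_1>10$, so it ends with $x_2=-3$. In case (c), stage 2 ends with $x_2\le-1/h$, so stage 3 lowers $x_1$ by at least $1$. In both remaining cases the cycle ends with $x_2\le-3$.

A cycle that starts with $x_2\le-3$ cannot be of type (b). Indeed, in stage 1, $x_2$ stays constant unless $x_1<-10$. If $x_2$ subsequently reaches $0$, then $p=x_1<0$ at that instant. From then on $p$ cannot become positive, because the set $\{x_2\ge0,\ p=0\}$ is invariant during the stage. So all later cycles are of type (c). In these, $x_2\le-3$ throughout and $x_1$ loses at least $1$ per cycle, which contradicts $x_1\ge-10$.

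\medskip
\noindent\textbf{Limits under noise.} Let $\|\bm\eta\|\le0.1$, and let a solution from $\bm0$ tend to $\x^*$. Let $k\to\infty$ in \eqref{eq:end}. Stage 2 gives $-2.1\le x_2^*\le0.1$, and stage 3 then gives $x_1^*\le10.1$. By the barrier, $\|\x^*-\q\|\ge1/2$. The only part of $F_1$ that remains available is $\{x_2\ge0,\ p=0\}$, so $|x_1^*|\le0.1$ and $x_2^*\ge-0.1$. Hence $\|\x^*\|<1$. \qed

\end{document}
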